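# On the Number of Optimal Transmission Strategies of the Poisson Multiple Access Channel with Non-Perfect Photon-Counting Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the two-user results of Jiang, Gong, Wang and Xu on the Poisson multiple access channel (MAC) with a sampled dead-time receiver extend to $M$ users. The sets of active users that achieve the sum-rate capacity are always nested, so there are at most $M$ of them. We show that this bound is tight up to an additive constant. There is a constant $M_0$ such that, for every dead time $0\le\tau\le 1/M$, every nonempty nested family of sets of at least $M_0$ users is exactly the family of optimal active sets of some channel with peak powers near one. We then show that, for suitably chosen peak powers, an arbitrarily small dead time reduces the optimal number of active users from $M$ to at most a constant. Finally, for all large $M$ and $\tau\le1/M$, there is a background level at which $M$ identical unit-peak users have two optimal duty cycles, of orders $1/M$ and $1/\sqrt M$. Hence two-user uniqueness does not extend to many users. The constants are large and are not computed.

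**Key Words:** optical wireless communications, multiple access, sum-rate capacity, dead time, duty cycle

## I. Introduction

Weak optical signals, such as those of scattering links, are received by counting photons. A practical counter cannot separate arrivals that fall within one dead time, and its output is sampled at a finite rate. When several users share such a receiver, one must decide which of them transmit, and with what duty cycles.

The single-user capacity is known for the perfect receiver [2] and for the sampled dead-time receiver [3]. Lapidoth and Shamai [4] studied the MAC with a perfect receiver. They showed that identical users should have equal duty cycles and that the throughput is bounded in the number of users. Aisha, Lai, Liang and Shamai [5] solved the case of two unequal users, where it can be optimal to silence one of them. For general two-user binary MACs, Watanabe [6] studied when the Karush-Kuhn-Tucker (KKT) conditions suffice, and Bühler and Wunder [7] gave a channel with three KKT points, only one of them optimal.

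Jiang, Gong, Wang and Xu [1] treated two users with dead time $\tau\le\ln 2/(A_1+A_2+\Lambda_0)$, where $A_i$ are the peak powers and $\Lambda_0$ is the background radiation. They reduced the problem to at most four candidate solutions, and their numerical search never produced two candidates with both users active. For two identical users they proved that the optimal duty cycles are equal and unique, and they suggested that their method might extend to more users. To our knowledge, no Poisson MAC with more than one optimal duty-cycle vector has been exhibited.

In this paper we construct such channels and obtain three limits on extensions of [1].

- A constant number of candidates cannot suffice. For $\tau\le1/M$ and suitable peak powers near one, $M-O(1)$ different active sets are optimal simultaneously, each with a different output distribution. Among families of sets above a constant size, we determine exactly which ones can be optimal (Theorem 1).
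- The convergence of the optimal duty cycles as $\tau\to0$ [1, Theorem 3] has no many-user version that is uniform over bounded peak powers (Theorem 2).
- For many identical users and $\tau\le 1/M$, the optimal duty cycles remain equal but need not be unique (Theorem 3).

The starting point is a central-moment expansion of the sum rate. This is a standard device for Poisson entropies [8], and the many-user regime to which we apply it was already considered in [4]. The new ingredients are a small convex term in this expansion and an induction showing that it forces a jump of the optimizer each time a user is added. Our results concern exact optimality. They give no lower bound on the rate lost by choosing a wrong strategy.

Section II gives the model. Sections III and IV treat nonsymmetric and symmetric users, respectively, and Section V concludes. Proofs are in the appendices.

## II. System Model

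Write $[k]=\{1,\dots,k\}$, and let $|\cdot|$ be the Euclidean norm. We use the model of [1]. The $M$ users have peak powers $A_1\ge\dots\ge A_M>0$, and $\Lambda_0>0$. The receiver takes samples $T_s\ge\tau$ apart. Let $X_i\in[0,A_i]$ be the average intensity of user $i$ during the $\tau$ seconds before a sample, and let $S=\Lambda_0+\sum_iX_i$. The sample $Z\in\{0,1\}$ satisfies $\mathbb P(Z=1\mid X_{[M]})=1-e^{-\tau S}$. A user with several transmitters is covered by taking $A_i$ to be its total peak power.

Define
$$\psi_\tau(s)=\frac{1-e^{-\tau s}}{\tau},\qquad \phi_\tau(p)=p\ln p+p+\frac{(1-\tau p)\ln(1-\tau p)}{\tau},$$
with limits $\psi_0(s)=s$ and $\phi_0(p)=p\ln p$. The function $\phi_\tau$ is strictly convex, and $\tau^{-1}I(X_{[M]};Z)$ equals
$$I=\mathbb E\,\phi_\tau(\psi_\tau(S))-\phi_\tau(\mathbb E\,\psi_\tau(S)).\tag{1}$$
The sum-rate capacity is $\tau/T_s$ times the maximum of $I$ over independent inputs. At $\tau=0$, (1) is the sum rate of the perfect receiver [4], [5]. We call a maximizer of (1) *optimal*.

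Optimal inputs are on-off (Lemma 1), with duty cycles $\mu_i=\mathbb P(X_i=A_i)$. User $i$ is *active* if $\mu_i>0$ and *silent* otherwise. An *optimal strategy* is the active set of an optimal input.

Our examples allow any $0\le\tau\le1/M$. Their peak powers are at least $3/4$, so this range contains the $M$-user form of the condition in [1],
$$\tau\le \frac{\ln2}{\Lambda_0+\sum_iA_i}.\tag{2}$$
Multiplying all intensities by $a$ and dividing $\tau$ by $a$ preserves the optimal duty cycles. The examples therefore exist, with (2) satisfied, for any prescribed positive dead time.

## III. Optimal Strategies for Nonsymmetric Users

### A. Optimality Conditions

We begin with an elementary exchange lemma. Special cases appear in [1] and [4].

**Lemma 1.** For every $\tau\ge0$, every optimal input is on-off. If $A_i=A_j$, then $\mu_i=\mu_j$. If $A_i>A_j$ and $\mu_j>0$, then $\mu_i>0$. Hence every optimal strategy is one of $[1],\dots,[M]$.

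*Proof:* See Appendix A-A.

Let $\kappa_r$ be the $r$th cumulant of $S$, and put
$$x_i=A_i\mu_i,\quad m=\Lambda_0+\sum_ix_i,\quad\theta=\tau m,\quad u_r=\kappa_r-m,\quad G=m\left(I-\tfrac12\right).$$
We treat these as functions of $x\in\prod_i[0,A_i]$ and write $\partial_i=\partial/\partial x_i$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

Since $\mathbb EX_i^j=A_i^{j-1}x_i$, we have $u_r=-\Lambda_0+\sum_if_r(A_i,x_i)$ for polynomials $f_r$. For $2\le r\le16$, $A_i\le2$ and $\xi_i=|A_i-1|+x_i$,
$$f_r(A_i,x_i)=O(x_i\xi_i),\qquad\partial_iu_r=O(\xi_i).\tag{3}$$
Higher derivatives of $u_r$ in one variable are $O(1)$, and mixed derivatives vanish. In particular, with $e_i=A_i-1-2x_i$,
$$u_2=-\Lambda_0+\sum_ix_i(A_i-1-x_i),\qquad\partial_iu_2=e_i,\qquad u_3-u_2=\sum_ix_i(A_i-x_i)e_i.\tag{4}$$

**Lemma 2.** Assume $A_i\in[1/2,2]$, $\Lambda_0\ge1/6$ and $\tau(\Lambda_0+\sum_iA_i)\le3$. Let $\mathbf v=(v_2,\dots,v_{16})$, where $v_r=u_r/m$. Then
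$$G=c(\theta)\kappa_2-\frac m2+\sum_{q\ge0}\frac{P_q(\theta,\mathbf v)}{m^q}+R,\qquad c(\theta)=\frac{\theta}{2(e^\theta-1)}.\tag{5}$$
The sum is finite, and each $P_q$ is a fixed polynomial in $\mathbf v$ with coefficients smooth in $\theta$. The remainder $R$ and its partial derivatives of order at most three are $O(m^{-5})$. Moreover,
$$P_0(0,\mathbf v)=\frac1{12}+\frac{v_2}2-\frac{v_3}6+\frac{v_2^2}4,\qquad P_1(0,\mathbf 0)=\frac1{12}.\tag{6}$$
Consequently, for a fixed smooth function $\Phi$ with $\Phi(\mathbf 0)=0$,
$$G=\frac{u_2}2+\frac1{12}+\frac1{36m}-\frac{\tau m^2}4+\frac{\Phi(\boldsymbol\zeta)}m+R,\qquad\boldsymbol\zeta=\Big(\frac1m,\ \tau m^2,\ u_2+\frac16,\ u_3+\frac16,\ \mathbf v\Big).\tag{7}$$

*Proof:* See Appendix A-B.

The convex term $1/(36m)$ is the source of all our examples. Put
$$b(m)=\frac{d^2}{dm^2}\Big(\frac1{36m}-\frac{\tau m^2}4\Big)=\frac1{18m^3}-\frac\tau2 .$$
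Near the optimum, the Hessian of $G$ for $k$ users will be close to $-\mathrm{Id}+b(m)\mathbf 1\mathbf 1^{T}$. This matrix acquires a positive eigenvalue when $k\,b(m)$ exceeds one.

In the lemmas and propositions that follow, $L$ is a sufficiently large integer, $\epsilon=1/L$ and $\delta=\sqrt\epsilon$. We consider channels with at most $M$ users and
$$\Lambda_0=L\le M,\qquad0\le\tau\le1/M,\qquad\tfrac12\le A_i\le1+3\epsilon.\tag{8}$$
Then Lemma 2 applies, and $1/m\le\epsilon$.

Let $J$ be a set of users that contains the active set of a point $x$. We call $x$ *regular for $J$* if
$$\tau m^3=O(1),\qquad u_2,u_3=-\tfrac16+O(\epsilon),\qquad x_i=O(\epsilon)\ \text{ and }\ A_i-1=O(x_i+m^{-2})\ \text{ for }i\in J.$$
The constants in the next lemma depend only on those in this definition, which are absolute in every application.

**Lemma 3.** Let $x$ be regular for $J$, and let the vector $d$ be supported on at most $41m^3$ users of $J$. Put $\Delta=\sum_id_i$ and $D=\sum_id_i\partial_i$. Then
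$$D^2G=-|d|^2+b(m)\Delta^2+O(\delta|d|^2),\tag{9}$$
$$D^3G=-\frac{\Delta^3}{6m^4}+O(\delta m^{1/2}|d|^3).\tag{10}$$
If $j\in J$ and $x_j=d_j=0$, then also
$$\partial_jDG=b(m)\Delta+O(\delta m^{-3/2}|d|).\tag{11}$$

*Proof:* See Appendix A-C.

Call a channel *normalized* if $\max I=1/2$. For such a channel $G\le0$, the optimal points are the zeros of $G$, and $\nabla G=m\nabla I$ at these points. User $i$ is *tight* at an optimal point if $\partial_iI=0$.

**Lemma 4.** Assume (8). If $A_i=1/2$, then $\partial_iG<0$ everywhere. At every optimal point of a normalized channel, the following hold.

(a) For every user, $x_i=O(\epsilon)$ and $\partial_iG\le0$. Every active user is tight.

(b) Every user satisfies $e_i\le O(x_i/m+m^{-2}+\tau m)$. Every tight user satisfies $e_i\ge-O(x_i/m+m^{-2})$.

(c) The number $N$ of tight users is at most $40m^3$. If $\tau m^3=O(1)$, then the point is regular for the set of tight users, and $N\,b(m)\le1+O(\delta)$.

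*Proof:* See Appendix A-D.

### B. How Many Users Transmit?

Lemma 1 allows at most $M$ optimal strategies. Our main result shows that almost all of them can occur together, in any combination.

**Theorem 1.** For every $\eta\in(0,1/4]$ there are $\Lambda_0>0$ and an integer $M_0$ with the following property. Let $M\ge M_0$ and $0\le\tau\le1/M$, and let $K$ be a nonempty subset of $\{M_0,\dots,M\}$. Then there are peak powers in $[1-\eta,1+\eta]$ for which the optimal strategies are exactly the sets $[k]$, $k\in K$. In this channel, an optimal input with more active users has a strictly larger count rate $\mathbb E\psi_\tau(S)$.

Together with Lemma 1, this gives the following, after relabeling the users.

**Corollary 1.** Fix $M\ge M_0$ and $0\le\tau\le1/M$. A nonempty family of sets, each with at least $M_0$ users, is the family of optimal strategies of some channel if and only if it is nested. The largest possible number of optimal strategies lies between $M-M_0+1$ and $M$.

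For $\tau>0$ we have $\mathbb P(Z=1)=\tau\,\mathbb E\psi_\tau(S)$. So a single binary output can have $M-M_0+1$ capacity-achieving distributions, whereas a single-user channel always has exactly one.

The proof of Theorem 1 has three steps.

*Step 1:* We show that once a new user becomes active without raising the capacity, the next user cannot be tight at the new optimal point.

**Proposition 1.** Consider a normalized channel satisfying (8). Let $x$ be an optimal point with $\tau m(x)^3\le1$, at which users $1,\dots,k-1$ are tight and all others are silent. Let $y$ be an optimal point with active set $[k]$. Then $\tau m(y)^3\le1$, and the count rate is larger at $y$ than at $x$. Moreover, user $k+1$, if present, is not tight at $y$.

*Proof:* See Appendix A-E.

*Step 2:* We add users one at a time, giving each the largest peak power that does not raise the capacity. By Step 1, after a bounded number of additions, each new user creates a new optimal strategy while the old ones remain optimal.

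**Proposition 2.** Let $n=L^3$, $m_*=L+2n$ and $M_0=40m_*^3+2$. For $M\ge M_0$ and $0\le\tau\le1/M$, there is a normalized $M$-user channel satisfying (8), with all $A_i=1+O(\epsilon)$, such that:

(a) For $n\le k\le M$, there is an optimal point $x^{(k)}$ at which users $1,\dots,k$ are tight and all others are silent.

(b) At every optimal point with active set $[k]$, $k>n$, we have $\tau m^3\le1$, and user $k+1$, if present, is not tight.

(c) For $k\ge M_0-1$, every optimal point with the properties in (a) has active set exactly $[k]$.

*Proof:* See Appendix A-F.

*Step 3:* We perturb the peak powers of users $M_0,\dots,M$ so that exactly the strategies indexed by $K$ remain optimal. This is done in Appendix A-G.

### C. Asymptotic Property for $\tau\to0$

For two users with fixed peak powers, the optimal duty cycles converge to those of the perfect receiver [1, Theorem 3]. For many users, no such statement holds uniformly in the peak powers.

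**Theorem 2.** Take $\eta,\Lambda_0,M_0$ as in the proof of Theorem 1, and let $M>8M_0$. For every sufficiently small $\tau>0$, there are peak powers in $[1-\eta,1+\eta]$, depending on $\tau$, with the following two properties.

- With the perfect receiver, every optimal input activates all $M$ users.
- With dead time $\tau$, every optimal input activates at most $8M_0$ users.

*Proof:* See Appendix A-H.

## IV. Optimal Duty Cycles for Symmetric Users

By Lemma 1, identical users share one duty cycle at every optimum. Thus the equality proved for two users in [1, Section IV] holds for all $M$. The uniqueness proved there does not.

**Theorem 3.** Let $A_1=\dots=A_M=1$. For every sufficiently large $M$ and every $0\le\tau\le1/M$, there is a background level $\Lambda_0>1/6$, with $\Lambda_0=O(1)$, at which there are two optimal common duty cycles,
$$\mu'=\Theta(1/M)\qquad\text{and}\qquad\mu''=\Theta(1/\sqrt M).$$

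*Proof:* See Appendix A-I.

The first solution keeps a bounded number of users on at a time, on average. The second keeps about $\sqrt M$ users on. Both achieve the sum-rate capacity exactly.

## V. Conclusion

For dead times $\tau\le1/M$, the largest number of optimal strategies of the $M$-user Poisson MAC is $M-O(1)$. Nesting is the only constraint on families of optimal strategies above a constant size. Two-user uniqueness fails even for identical users. We have not determined the smallest number of users for which uniqueness fails, nor treated the regime in which $\tau$ times the total peak power grows with $M$.

## Appendix A: Proofs of the Main Results

### A. Proof of Lemma 1

Let $Y$ be the total input of one or two users, and let $S'=S-Y$. We have $\psi_\tau(S)=\psi_\tau(S')+e^{-\tau S'}\psi_\tau(Y)$. Therefore
$$I=\mathbb EF(\psi_\tau(Y))-H(\mathbb E\psi_\tau(Y)),\qquad F(a)=\mathbb E\phi_\tau\big(\psi_\tau(S')+e^{-\tau S'}a\big),\tag{12}$$
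where $F$ is strictly convex and $H$ is smooth. Neither function depends on the law of $Y$. Each change below keeps $\mathbb E\psi_\tau(Y)$ fixed and strictly increases $I$.

If $X_i$ is not on-off, replace it by the on-off input with the same $\mathbb E\psi_\tau(X_i)$.

If $A_i>A_j$ and $\mu_i=0<\mu_j$, silence user $j$ and give user $i$ the duty cycle $\mu_j\psi_\tau(A_j)/\psi_\tau(A_i)$. This increases $I$ because $(F(a)-F(0))/a$ is strictly increasing.

Suppose $A_i=A_j=A$ and $\mu_i\ne\mu_j$. Subtract from $F$ its chord through $0$ and $\psi_\tau(A)$. The result vanishes at these two points and is positive at $\psi_\tau(2A)$. So $I$ increases with $\mu_i\mu_j$ when
$$\mathbb E\psi_\tau(Y)=\psi_\tau(A)(\mu_i+\mu_j-\beta\mu_i\mu_j),\qquad\beta=1-e^{-\tau A},$$
is fixed. The common duty cycle $\mu$ with the same value of $\mathbb E\psi_\tau(Y)$ satisfies
$$2\mu-\beta\mu^2>2\sqrt{\mu_i\mu_j}-\beta\mu_i\mu_j.$$
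Since $2t-\beta t^2$ increases on $[0,1]$, we get $\mu^2>\mu_i\mu_j$.

Finally, $\max I>0$, so the active set is nonempty. ∎

### B. Proof of Lemma 2

Put $W=S/m$. Rescaling (1) gives
$$mI=m^2\big\{\mathbb E\phi_\theta(\psi_\theta(W))-\phi_\theta(\mathbb E\psi_\theta(W))\big\}.\tag{13}$$
With $\chi(s)=(1-e^{-s})/s$ and $\tilde\chi(s)=\chi(s)\ln\chi(s)+\chi(s)-e^{-s}$, we have
$$\psi_\theta(w)=w\chi(\theta w),\qquad\phi_\theta(\psi_\theta(w))=w\chi(\theta w)\ln w+w\tilde\chi(\theta w).$$
Expand both functions at $w=1$ to degree 16, and let $\rho(\theta,w)$ be either remainder.

For fixed $S$, the operator $m\partial_m$ acts as $\mathcal D=\theta\partial_\theta-w\partial_w$. It annihilates $\theta w=\tau S\in[0,3]$. Hence
$$\mathcal D^j\rho=O(|w-1|^{14}+|w-1|^{16}),\qquad 0\le j\le3,$$
uniformly, including near $w=0$. Also,
$$\partial_i\mathbb E\rho=m^{-1}\mathbb E\mathcal D\rho+A_i^{-1}\big(\mathbb E[\rho\mid X_i=A_i]-\mathbb E[\rho\mid X_i=0]\big).$$
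The cumulants of $S$ are $O(m)$, so $\mathbb E(S-m)^{2l}=O(m^l)$ for $l\le8$. This remains true after conditioning on at most three inputs, which changes $S$ by at most 6. Thus $\mathbb E\rho$ and its partial derivatives up to order three are $O(m^{-7})$.

Apart from their constant terms, the expectations of the Taylor polynomials are combinations of monomials $\prod_l(\kappa_{r_l}/m^{r_l})$ with $r_l\ge2$. Their coefficients are smooth in $\theta$. In particular, $h=\mathbb E\psi_\theta(W)-\psi_\theta(1)$ and its partial derivatives up to order three are $O(1/m)$.

Now expand $\phi_\theta$ at $\psi_\theta(1)$ to degree 6 in $h$. Its argument stays in the compact region $\chi(3)\le p\le1$, $\theta p\le1-e^{-3}$, where $\phi_\theta$ is smooth. So this remainder and its partial derivatives are again $O(m^{-7})$. After multiplication by $m^2$, all remainders form $R$.

The constant terms in (13) cancel. Every other monomial has the form
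$$m^{-q}\prod_l(1+v_{r_l}),\qquad q=\sum_l(r_l-1)-2.$$
The only monomial with $q<0$ is $\kappa_2$, and its coefficient is $\frac12\phi_\theta''(\psi_\theta(1))\psi_\theta'(1)^2=c(\theta)$. This proves (5).

At $\theta=0$, the coefficients come from $\sum_{r\ge2}(-1)^r\mathbb E(S-m)^r/(r(r-1)m^{r-2})$. The terms with $q=0$ and $q=1$ are, respectively,
$$-\frac{\kappa_3}{6m}+\frac{\kappa_2^2}{4m^2}\qquad\text{and}\qquad\frac{\kappa_4}{12m^2}-\frac{\kappa_2\kappa_3}{2m^3}+\frac{\kappa_2^3}{2m^4}.$$
This gives (6).

To obtain (7), note that
$$P_0(0,\mathbf v)+\frac1{12m}=\frac1{12}+\frac1{36m}+\frac1m\Big[\frac{u_2+1/6}2-\frac{u_3+1/6}6+\frac{u_2v_2}4\Big],$$
$$c(\theta)\kappa_2-\frac m2=\frac{u_2}2-\frac{\tau m^2}4+\Big(c(\theta)-\frac12+\frac\theta4\Big)m+\Big(c(\theta)-\frac12\Big)u_2.$$
We have $c(\theta)=\frac12-\frac\theta4+O(\theta^2)$ and $\theta=(\tau m^2)/m$. So each of the last two terms is $1/m$ times a smooth function of $\boldsymbol\zeta$ that vanishes at $\mathbf 0$. The same holds for $P_0(\theta,\mathbf v)-P_0(0,\mathbf v)$, for $(P_1(\theta,\mathbf v)-\frac1{12})/m$, and for the terms with $q\ge2$. ∎

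### C. Proof of Lemma 3

By homogeneity, take $|d|=1$. Then $\|d\|_1=O(m^{3/2})$. Assign weight $m^{1/2}$ to $D$ and weight $m^{-1}$ to $\partial_j$. Let $\mathcal L$ be one of $D,D^2,D^3,\partial_j,\partial_jD$, and let $w$ be the product of its weights. Then $\mathcal Lm^p=O(m^pw)$ for $p=-1,2$.

For $i\in J$ we have $\xi_i=O(x_i+m^{-2})$, and $|x|^2=O(\epsilon m)$. By (3),
$$Du_r=O(|x|+m^{-2}\|d\|_1)=O(\delta m^{1/2}).$$
Also $D^2u_r$ and $D^3u_r$ are $O(1)$, $\partial_ju_r=O(m^{-2})$, and $\partial_jDu_r=0$. Hence $\mathcal Lu_r=O(\delta w)$ in every case. Moreover,
$$u_r=u_2+O\Big(\sum_ix_i\xi_i\Big)=O(\epsilon m).$$

It follows that each coordinate $\zeta$ of $\boldsymbol\zeta$ satisfies $\zeta=O(\epsilon)$ and $\mathcal L\zeta=O(\delta w)$. Since $\Phi(\mathbf 0)=0$, the chain rule gives
$$\mathcal L\big(\Phi(\boldsymbol\zeta)/m\big)=O(\delta w/m).$$
Lemma 2 gives $\mathcal LR=O(w/m^2)$. Differentiating the four explicit terms of (7) now yields (9)–(11). ∎

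### D. Proof of Lemma 4

Differentiating (5) gives
$$\partial_iG=c(\theta)e_i-\sigma+O(1/m),\qquad\sigma=\tfrac12-c(\theta)-\theta c'(\theta)\kappa_2/m.\tag{14}$$
On $[0,3]$, $c$ is positive and $c'$ is negative, so $0\le\sigma=\Theta(\theta)$. Thus $\partial_iG<0$ if $A_i=1/2$, or if $x_i$ exceeds a suitable multiple of $\epsilon$. This proves the first assertion. It also proves (a), because no upper constraint $x_i\le A_i$ is attained at an optimal point.

By (14), tight users have $e_i=O(\theta+1/m)$. The equation $G=0$ and (5) give $u_2=O(1+\theta m)$. Then (4) gives $u_3=O(1+\theta m)$.

By (6), $P_0(0,\mathbf v)$ involves only $v_2$ and $v_3$. We have $\partial_iv_r=O(\xi_i/m+|u_r|/m^2)$ and $\xi_i\le|e_i|+3x_i$. So, for every user, the error term in (14) improves to
$$O\big((|e_i|+x_i+\theta)/m+m^{-2}\big).$$
The terms $|e_i|/m$ and $\theta/m$ are absorbed by $c(\theta)e_i$ and $\sigma$. Part (b) follows.

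Suppose that $\tau m^3=O(1)$. By (b), tight users have $e_i=O(x_i/m+m^{-2})$. Hence $A_i-1=O(x_i+m^{-2})$ for these users, and (4) gives $u_3-u_2=O(\epsilon)$. The vector $\boldsymbol\zeta$ is bounded, so $G=0$ and (7) give $u_2=-1/6+O(1/m)$. The point is therefore regular for its tight users.

Let $d$ be the indicator vector of $N'\le41m^3$ tight users. This direction is feasible and $DG=0$, so $D^2G\le0$. By (9),
$$N'b(m)\le1+O(\delta).\tag{15}$$
If $\tau m^3<1/18$, then $b(m)>1/(36m^3)$, and (15) excludes $N'=\lfloor40m^3\rfloor+1$. If $\tau m^3\ge1/18$, then $N\le M\le1/\tau\le18m^3$. So $N\le40m^3$ in both cases. When $\tau m^3=O(1)$, we may now take $N'=N$ in (15). ∎

### E. Proof of Proposition 1

Put $d=y-x$ and $\Delta=\sum_id_i$. Let $m_t=m(x+td)$ for $0\le t\le1$, and let $\underline m=\min(m_0,m_1)$. Lemma 4(c), applied at both points, gives $k\le41\underline m^3$.

*The segment from $x$ to $y$ is regular.* We have $2d_i=e_i(x)-e_i(y)$. By Lemma 4(b) and $\tau m_0^3\le1$,
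$$d_i\le O(x_i/m_0+y_i/m_1+\underline m^{-2}),\qquad i\le k.\tag{16}$$
Summing gives $m_1\le m_0+O(\underline m)$, so $\tau m_1^3=O(1)$. Lemma 4(b) now gives the same bound for $-d_i$ when $i<k$, while $d_k>0$. Hence (16) holds for $|d_i|$. Consequently,
$$m_t=\Theta(\underline m),\qquad|d|^2=O(1/\underline m),\qquad|d_i|=O(y_i/\underline m+\underline m^{-2}).$$

By Lemma 4(c), $y$ is regular for $[k]$. The last bound shows that every point $z$ of the segment has $A_i-1=O(z_i+\underline m^{-2})$ for $i\le k$. Both endpoints have $u_2,u_3=-1/6+O(\epsilon)$, and $u_2,u_3$ differ from their linear interpolants by $O(|d|^2)=O(\epsilon)$. So the whole segment is regular for $[k]$.

*The segment is short.* Let $g(t)=G(x+td)$. Then $g\le0$ and $g(0)=g(1)=g'(1)=0$. Put $\nu=\Delta^2/|d|^2$, so that $\nu\le k$. Lemma 5 in Appendix B and (9) give
$$\int_0^12t\,\nu\,b(m_t)\,dt=1+O(\delta).$$
Since $b$ is decreasing, $\nu b(\underline m)\ge1-O(\delta)$. In particular, $\nu\ge17\underline m^3$.

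Each endpoint has at least $k-1$ tight users. So Lemma 4(c) gives $\nu b(\underline m)\le k\,b(\underline m)\le1+O(\delta)$. Subtracting,
$$\int_0^12t\,\frac{\nu}{18\underline m^3}\big[1-(\underline m/m_t)^3\big]\,dt=O(\delta).$$
The integrand is nonnegative, and $m_t\ge\underline m+|\Delta|/3$ on $[1/3,2/3]$. Therefore
$$|\Delta|=O(\delta\underline m),\qquad\nu=\Theta(\underline m^3),\qquad\nu\,b(m_t)=1+O(\delta)\quad(0\le t\le1).\tag{17}$$
In particular $b(m_1)>0$, which gives $\tau m_1^3\le1$.

By (10) and (17), $g'''(t)=-(1+O(\delta))\Delta^3/(6\underline m^4)$ on $[0,1]$. Lemma 5 then gives $\Delta>0$ and
$$g''(0)>0,\qquad g''(1)=-\big(\tfrac12+O(\delta)\big)g''(0).\tag{18}$$

*The count rate increases.* The count rate is an increasing function of
$$-\tau^{-1}\ln\mathbb Ee^{-\tau S}=\Lambda_0-\tau^{-1}\sum_i\ln\big(1-\tau x_i\psi_\tau(A_i)/A_i\big),$$
which is read as $m$ when $\tau=0$. Each partial derivative of this expression is $1+O(\tau)=1+O(\epsilon)$. By (17), $\|d\|_1\le\sqrt k\,|d|=O(\Delta)$. So the expression increases by $(1+O(\epsilon))\Delta>0$ from $x$ to $y$.

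*User $k+1$ is not tight.* Put $\omega=\Delta/\nu$. By (17), $\omega=\Theta(\underline m^{-3/2}|d|)$ and $b(m_t)\Delta=(1+O(\delta))\omega$. Write $d=d'+d_k\mathbf 1_k$, where $\mathbf 1_k$ is the $k$th unit vector and $d'_k=0$. Let $D'$ be the derivative along $d'$.

At $x$, the direction $d'$ is feasible and involves only tight users, so $D'^2G\le0$. By (11),
$$\partial_kD'G=b(m_0)(\Delta-d_k)+O(\delta\omega)=(1+O(\delta))\omega.$$
By (9), $\partial_k^2G=-1+O(\delta)$. Hence
$$g''(0)\le2(1+O(\delta))\omega d_k-(1-O(\delta))d_k^2\le(1+O(\delta))\omega^2.$$
With (18), this gives $g''(1)\ge-(\frac12+O(\delta))\omega^2$.

Suppose that user $k+1$ is tight at $y$. Then $y$ is regular for $[k+1]$. The direction $d+\omega\mathbf 1_{k+1}$ is feasible at $y$, since $0<y_i<A_i$ for $i\le k$ and $\omega>0$. The first derivative of $G$ in this direction vanishes. By (9) and (11), the second derivative is
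$$g''(1)+2\omega^2-\omega^2+O(\delta\omega^2)\ge\big(\tfrac12-O(\delta)\big)\omega^2>0.$$
This contradicts the optimality of $y$. ∎

### F. Proof of Proposition 2

Start with $n$ users of common peak power $A$. Here $m\le m_*$, so $\tau m^3\le1$.

- If $A=1/2$, Lemma 4 gives $G\le G(0)=-L/2<0$.
- If $A=1+3\epsilon$ and all $x_i=\epsilon$, then (4) gives $u_2=L$, and (5) gives $G=L/2+O(1)>0$.

By continuity, some intermediate $A$ gives a normalized channel. Let $x^{(n)}$ be one of its optimal points. All $n$ users are active there by Lemma 1, and hence tight.

Suppose that $A_1,\dots,A_k$ and $x^{(k)}$ have been chosen. Let $A_{k+1}$ be the largest value in $[1/2,A_k]$ for which the $(k+1)$-user channel is still normalized. The set of such values is closed, and it contains $1/2$ by Lemma 4. Earlier optimal points, padded with zeros, remain optimal.

If $A_{k+1}=A_k$, take $x^{(k+1)}=(x^{(k)},0)$. Lemma 1 forces user $k$ to be silent there. By symmetry, user $k+1$ is then tight as well.

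If $A_{k+1}<A_k$, let the new peak power decrease to $A_{k+1}$ from above. Each of these channels has $\max I>1/2$, so user $k+1$ is active at every maximizer. By Lemma 1, all users are active, so $\partial_iI\ge0$ for all $i$. Take a limit point of these maximizers as $x^{(k+1)}$. It is optimal, and all its users are tight by Lemma 4(a).

This proves (a). Each user is tight at some optimal point, so Lemma 4(b) gives $A_i\ge1-O(\epsilon)$.

We prove (b) by induction on $k$. The point $x^{(k-1)}$ has active set $[j]$ for some $n\le j<k$. It satisfies $\tau m^3\le1$: if $j=n$ this is because $m\le m_*$, and otherwise it is the induction hypothesis. Now apply Proposition 1 with $x=x^{(k-1)}$.

For (c), suppose that the active set is $[j]$ with $j<k$. If $j>n$, then user $j+1$ is tight, contrary to (b). If $j=n$, then $m\le m_*$, and Lemma 4(c) allows at most $M_0-2<k$ tight users. Both cases are impossible. ∎

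### G. Proof of Theorem 1

Take $L$ large enough that the peak vector $A$ of Proposition 2 lies in $(1-\eta,1+\eta)^M$. In this proof, the variables are the duty cycles, and constants may depend on this channel.

For $M_0\le k\le M$, let $\mathcal O_k$ be the set of optimal points with active set $[k]$. By Proposition 2(a) and (c), this set is nonempty and closed. By Proposition 1, the count rates on $\mathcal O_{k}$ are strictly larger than those on $\mathcal O_{k-1}$ for $k>M_0$. Proposition 2(c) and Lemma 1 also give
$$A_{M_0-1}>A_{M_0}>\dots>A_M.$$
So small changes in $A_{M_0},\dots,A_M$ preserve the order of the users.

Apply (12) to user $k$ alone, with $a=\psi_\tau(A_k)$. Then $I=(1-\mu_k)F(0)+\mu_kF(a)-H(\mu_ka)$. On $\mathcal O_k$, user $k$ is tight, so $H'(\mu_ka)=(F(a)-F(0))/a$. Hence
$$\frac{\partial I}{\partial a}=\mu_k\Big(F'(a)-\frac{F(a)-F(0)}a\Big)>0.$$

Choose a compact neighborhood $U_k$ of $\mathcal O_k$ within the face $\{\mu_i=0\text{ for }i>k\}$. We take it small enough that the following hold for all peak vectors $A'$ near $A$:

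- every point of $U_k$ has active set $[k]$;
- $\partial I/\partial A'_k$ is bounded below on $U_k$ by a positive constant;
- the count rates on the sets $U_k$ remain strictly ordered.

Define $V_k(A')=\max_{U_k}I$. This function is Lipschitz and depends only on $A'_1,\dots,A'_k$. It increases in $A'_k$ at a rate bounded away from zero, and $V_k(A)=1/2$.

Keep $A'_i=A_i$ for $i<M_0$. For small $s>0$, the intermediate value theorem lets us choose $A'_{M_0},\dots,A'_M$ in turn, with $A'=A+O(s)$, so that
$$V_k(A')=\begin{cases}\frac12+s,&k\in K,\\[2pt] \frac12,&k\notin K.\end{cases}\tag{19}$$

As $s\to0$, optimal points for $A'$ can accumulate only at optimal points for $A$. Let $\bar\mu$ be such a limit. A user that is not tight at $\bar\mu$ has $\partial I/\partial\mu_i<0$ there, so it is silent at all nearby optimal points for $A'$. By Lemma 1, all later users are silent too.

If user $M_0$ is silent at $\bar\mu$, then Proposition 2(c) shows that some user in $[M_0]$ is not tight. The nearby optimal points would then use only users whose peak powers are unchanged, and their rate would be at most $1/2$. This contradicts (19), because $K$ is nonempty.

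So $\bar\mu\in\mathcal O_k$ for some $k$. By Proposition 2(b), the nearby optimal points lie in $U_k$. Thus, for small $s$, every optimal point for $A'$ lies in $\bigcup_kU_k$. By (19), the maximum rate is $1/2+s$, and it is attained in $U_k$ exactly when $k\in K$. ∎

### H. Proof of Theorem 2

We now write $I_\tau$ for (1). Let $A$ be the peak vector of Proposition 2 for the perfect receiver. Perturb it as in Appendix A-G, with $K=\{M\}$ and $s=\tau^2$. For the resulting vector $A'$, the only optimal strategy of the perfect receiver is $[M]$.

Uniformly in $\mu$, with a constant that may depend on $A$,
$$I_\tau(\mu;A')=I_0(\mu;A)+\tau\dot I(\mu)+O(\tau^2),\qquad\dot I=\tfrac12\kappa_2-\tfrac12\mathbb E\big[S^2\ln(S/m)\big].\tag{20}$$
Here $\dot I$ is evaluated with the peak vector $A$. For $w>0$,
$$w^2\ln w=(w-1)+\tfrac32(w-1)^2+\tfrac13(w-1)^3+O((w-1)^4).$$
Hence $\dot I=-\kappa_2/4+O(1)$, with an absolute constant. At optimal points of $I_0(\cdot\,;A)$, Lemma 4(c) gives $\kappa_2=m+O(1)$, so $\dot I=-m/4+O(1)$.

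Suppose that, along a sequence $\tau\to0$, some maximizers of $I_\tau(\cdot\,;A')$ have more than $8M_0$ active users. A limit point $\bar\mu$ is optimal for $I_0(\cdot\,;A)$ and has more than $8M_0$ tight users.

Compare these maximizers with $x^{(n)}$ in (20), and use $I_0(\cdot\,;A)\le1/2$. This gives $\dot I(\bar\mu)\ge\dot I(x^{(n)})$. Therefore $m(\bar\mu)\le m_*+O(1)\le2m_*$. By Lemma 4(c), $\bar\mu$ has at most $320m_*^3<8M_0$ tight users, a contradiction. ∎

### I. Proof of Theorem 3

Write $\lambda=\Lambda_0$. By Lemma 1, it suffices to maximize over a common duty cycle $\mu=(m-\lambda)/M$. Lemma 2 applies when $1/6\le\lambda\le M$. By (3) and (4),
$$u_2=-\lambda-M\mu^2,\qquad u_r=-\lambda+O(M\mu^2).$$
We choose absolute constants $\bar m_1,\lambda_1,\lambda_2,\bar m_2$ in this order, and then take $M$ large.

First let $\lambda_1=1/6+\bar m_1^{-2}$, and assume $M\ge\bar m_1^4$. At $\lambda=\lambda_1$ and $m=\bar m_1$, we have $\boldsymbol\zeta=O(1/\bar m_1)$, while $u_2+1/6$ and $\tau m^2$ are $O(\bar m_1^{-2})$. For large $\bar m_1$, (7) gives
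$$G=\frac1{36\bar m_1}+O(\bar m_1^{-2})>0.\tag{21}$$

Next, (5) and $c(\theta)\le1/2$ give $G\le-\lambda/2+O(1)$. Choose $\lambda_2>\lambda_1$ so that
$$G\le-1\quad\text{for all }m,\ \text{ when }\lambda=\lambda_2.\tag{22}$$

Now let $\lambda\in[\lambda_1,\lambda_2]$ and $m\ge2\lambda_2$. By (5) and (6),
$$-G=\Big(\frac\lambda2-\frac1{12}\Big)+\frac{(m-\lambda)^2}{2M}+\Big(\frac12-c(\theta)\Big)\kappa_2+O\Big(\frac{1+m^2/M}m\Big).$$
The first term lies between two positive constants. The second is $\Theta(m^2/M)$. The third is nonnegative and $O(\tau m^2)=O(m^2/M)$. So there is $\bar m_2\ge\max(\bar m_1,2\lambda_2)$ such that
$$\frac12-I=\Theta\Big(\frac1m+\frac mM\Big)\qquad\text{for }m\ge\bar m_2.\tag{23}$$

Let $C_-(\lambda)$ and $C_+(\lambda)$ be the maxima of $I$ over $m\le\bar m_2$ and $m\ge\bar m_2$. Both are continuous in $\lambda$. By (23), for large $M$ we have $C_+=1/2-\Theta(M^{-1/2})$, and this maximum is attained only at $m=\Theta(\sqrt M)$. By (21) and (22),
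$$C_-(\lambda_1)>\tfrac12>C_+(\lambda_1),\qquad C_-(\lambda_2)\le\tfrac12-\tfrac1{\bar m_2}<C_+(\lambda_2).$$
Hence $C_-=C_+$ at some $\lambda\in(\lambda_1,\lambda_2)$, and both maxima are global.

The maximizer for $C_+$ has $\mu''=\Theta(M^{-1/2})$. The maximizer for $C_-$ has $\mu'\le\bar m_2/M$. Finally, (5) gives $\partial_iI=O(1)$, and $I(0)=0$, so $I=O(M\mu)$. Since $C_-\ge1/4$ for large $M$, we conclude that $\mu'=\Theta(1/M)$. ∎

## Appendix B: Auxiliary Lemma

**Lemma 5.** Let $g\in C^3[0,1]$ satisfy $g\le0$ and $g(0)=g(1)=g'(1)=0$. Then $\int_0^1tg''(t)\,dt=0$. Suppose also that $|g'''+\gamma|\le\alpha|\gamma|$ on $[0,1]$, where $\gamma\ne0$ and $\alpha\le1/2$. Then $\gamma>0$, $g''(0)>0$ and $g''(1)=-(\frac12+O(\alpha))g''(0)$.

*Proof:* Integration by parts gives $\int_0^1tg''=g'(1)-g(1)+g(0)=0$. Integrating by parts once more,
$$g''(1)=\int_0^1t^2g'''(t)\,dt,\qquad g''(0)=-\int_0^1(1-t^2)g'''(t)\,dt.$$
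These equal $-\gamma/3$ and $2\gamma/3$, respectively, up to relative error $\alpha$. Since $g\le0$ and $g(1)=g'(1)=0$, we have $g''(1)\le0$. Hence $\gamma>0$, and the other claims follow. ∎
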